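# A Duality-Free Convergence Proof for Consensus-Based Distributed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main result of Forero, Cano and Giannakis (2010), namely that their distributed training iterations bring every node of a connected network to the centralized support vector machine. The usual proofs identify the iterations with the alternating direction method of multipliers, and then track the distance to a saddle point. The proof given here needs no saddle point and no duality theorem. It combines the exact expansion of one quadratic with Jensen's inequality for the time average of the iterates. It covers every penalty parameter and every initial classifier, and does not require the centralized solution to be unique. The kernel expansion of the nonlinear classifiers and their convergence are obtained as well.

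**Keywords:** support vector machine, consensus, distributed optimization, convergence analysis

## 1. Introduction

When training data must remain at the nodes that collected them, a classifier has to be learned from messages between neighbors. Forero, Cano and Giannakis (2010), henceforth FCG, designed such a scheme for support vector machines (SVMs) and named it MoM-DSVM. Their main result (FCG, Proposition 1) states that all local classifiers converge to the one trained on the pooled data.

The original proof is a reduction to the alternating direction method of multipliers (ADMoM). It introduces auxiliary variables and two families of multipliers on the edges, eliminates them again, and dualizes the local subproblems. Convergence itself is then quoted from Bertsekas and Tsitsiklis (1997).

One class of convergence proofs for ADMoM is based on a *primal-dual distance*; see Boyd et al. (2011) or, for a recent account, Habring (2026). For networks, Shi et al. (2014) wrote the iterations with two graph Laplacians, and Giannakis et al. (2015, Section 6) proved convergence for closed proper convex local costs. The latter is the closest direct proof known to us. Another class uses *monotone operators*, and treats the method as a proximal point iteration (Eckstein and Bertsekas, 1992; Bredies et al., 2021). Both classes start from an optimal multiplier, whose existence is a duality theorem. Both need duality a second time to reach the quadratic programs that the nodes actually solve.

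Very short arguments are available for *time averages* of the iterates (Makhdoumi and Ozdaglar, 2016; Lu and Yang, 2023), but these bounds do not by themselves give convergence of the iterates. Problems without a saddle point have been analyzed through Douglas-Rachford splitting by Ryu et al. (2018).

The present approach works directly with the updates run by the nodes, and replaces the optimal multiplier by the Lipschitz constant of the hinge loss. It is simpler than the convergence proofs above in the following respects.

- **No reduction.** Edge variables, slack variables and augmented Lagrangians never appear.
- **No duality.** Neither the network problem nor the local problems are dualized. No saddle point, Karush-Kuhn-Tucker theorem or subdifferential calculus is used.
- **No limits of multipliers.** Only the classifiers are passed to the limit. There is no dual limit point to extract, identify, or prove unique.
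- **No quoted convergence theorem.** The complete proof is Appendices A-C. Beyond calculus and linear algebra, it uses only Jensen's inequality and compactness in Euclidean space.

The price is that the argument, unlike the general ADMoM theorems, does not cover arbitrary extended-valued costs. Nothing is lost for the SVM.

Several ingredients are borrowed. The Laplacian notation follows Shi et al. (2014). Lemma 1 is a one-step inequality of a standard type; compare Makhdoumi and Ozdaglar (2016, Proposition 2), who also use running sums. Lemma 2 and the completion of the square that follows it are modeled on Yu and Neely (2017, Lemmas 8 and 9), who assume an optimal multiplier and study time averages of a different algorithm. We obtain the bound from the exact penalty principle for Lipschitz functions instead (Clarke, 1983). The comparison of two limit points is due to Opial (1967). The contribution lies in combining these ideas into a proof that the iterates converge with no use of duality.

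Section 2 sets up the problem and the iterations. Section 3 contains the main result, Section 4 treats kernels, and Section 5 concludes. Proofs are collected in the appendices.

Throughout, $\preceq$ is the entrywise order and $\mathbf 1$ is a vector of ones. For a symmetric positive semi-definite matrix $A$, we write $\langle a,c\rangle_A:=a^TAc$ and $\|a\|_A^2:=a^TAa$.

## 2. Preliminaries and Problem Statement

Take a connected undirected graph on $J\ge2$ nodes, with edge set $\mathcal E$, and let $\mathcal B_j$ be the set of neighbors of node $j$. This node holds examples $(x_{jn},y_{jn})\in\mathbb R^p\times\{-1,1\}$, $n=1,\dots,N_j$. Given $C>0$, the centralized SVM solves

$$
\min_{w,b}\ \frac12\|w\|^2+C\sum_{j=1}^J\sum_{n=1}^{N_j}\max\{0,\,1-y_{jn}(w^Tx_{jn}+b)\}. \tag{1}
$$

A solution always exists. If both labels occur, a bound on the cost bounds $w$, and then bounds $b$ from both sides, so the sublevel sets are compact. If only the label $y$ occurs, then $(0,y)$ has zero cost.

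Node $j$ maintains a classifier $v_j=[w_j^T,b_j]^T$. Let $Z_j$ be the matrix with rows $y_{jn}[x_{jn}^T,1]$, and let $P_j:=\operatorname{diag}(1,\dots,1,0)$. For a penalty parameter $\eta>0$, put

$$
U_j:=P_j+2\eta|\mathcal B_j|I,\qquad f_j(t):=2\alpha_j(t)-\eta\sum_{i\in\mathcal B_j}[v_j(t)+v_i(t)].
$$

Starting from $\alpha_j(0)=0$ and any $v_j(0)$, MoM-DSVM (FCG, Equations 16-18) computes

$$
\lambda_j(t+1)\in\arg\max_{0\preceq\lambda_j\preceq JC\mathbf 1}\ -\frac12\lambda_j^TZ_jU_j^{-1}Z_j^T\lambda_j+\big(\mathbf 1+Z_jU_j^{-1}f_j(t)\big)^T\lambda_j, \tag{2}
$$

$$
v_j(t+1)=U_j^{-1}\big[Z_j^T\lambda_j(t+1)-f_j(t)\big], \tag{3}
$$

$$
\alpha_j(t+1)=\alpha_j(t)+\frac\eta2\sum_{i\in\mathcal B_j}[v_j(t+1)-v_i(t+1)]. \tag{4}
$$

Any maximizer may be chosen in (2). The goal is to show that all the $v_j(t)$ tend to one and the same solution of (1).

## 3. Convergence of the Distributed Linear Support Vector Machine

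Stack the local vectors into $v$, $\lambda$, $\alpha$ and $f$. Let $Z$, $P$ and $U$ be block diagonal, with blocks $Z_j$, $P_j$ and $U_j$. Define the scaled Laplacian $L$ and signless Laplacian $Q$ by

$$
[Lv]_j:=\eta\sum_{i\in\mathcal B_j}(v_j-v_i),\qquad [Qv]_j:=\eta\sum_{i\in\mathcal B_j}(v_j+v_i).
$$

These matrices are symmetric, with quadratic forms $\eta\sum_{\{i,j\}\in\mathcal E}\|v_j\mp v_i\|^2\ge0$. Since the graph is connected, $\ker L$ consists of the vectors with $v_1=\dots=v_J$.

Let $s(t):=v(1)+\dots+v(t)$, with $s(0):=0$. Update (4) says that $2\alpha(t)=Ls(t)$. Therefore

$$
U=P+Q+L,\qquad f(t)=Ls(t)-Qv(t), \tag{5}
$$

where $U$ is positive definite because every node has a neighbor.

The network cost is the continuous convex function

$$
F(v):=\frac12\|v\|_P^2+\max_{0\preceq\lambda\preceq JC\mathbf 1}\lambda^T(\mathbf 1-Zv). \tag{6}
$$

Maximizing entry by entry shows that the second term is $JC$ times the total hinge loss. Hence, on $\ker L$, the function $F$ is $J$ times the cost in (1). Let $F^*$ be its minimum over $\ker L$, and call the minimizers *optimal*. An optimal vector thus consists of $J$ copies of a solution of (1).

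The first lemma describes a single iteration. It holds because $\lambda(t)$ attains the maximum in (6) at $v(t)$.

**Lemma 1** *For every optimal $u$ and every $t\ge1$,*

$$
F(v(t))-F^*+\frac12\|v(t)-u\|_P^2+\langle v(t)-v(t-1),\,v(t)-u\rangle_Q+\langle v(t),s(t)\rangle_L\le0. \tag{7}
$$

**Proof** Given in Appendix A. ■

The gap $F(v(t))-F^*$ can be negative, since nodes that disagree may fit their own data better. This is the difficulty for which an optimal multiplier is normally introduced. However, it is enough to bound the *accumulated* gap

$$
R(t):=\sum_{k=1}^t\big[F(v(k))-F^*\big],\qquad R(0):=0,
$$

and this can be done without using the updates at all.

**Lemma 2** *There is a constant $M\ge0$ such that $R(t)\ge-M\|s(t)\|_L$ for all $t$.*

**Proof** Given in Appendix B. ■

Now consider the potential

$$
E_u(t):=\|v(t)-u\|_Q^2+\|s(t)\|_L^2+2R(t). \tag{8}
$$

Lemma 1 makes it non-increasing, and Lemma 2 bounds it from below. Moreover, only its first term depends on $u$. These three facts give the main result.

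**Proposition 1** *For every $\eta>0$, every $v(0)$, and every choice of maximizers in (2), there is a solution $v^*=[w^{*T},b^*]^T$ of (1) such that $\lim_{t\to\infty}v_j(t)=v^*$ at every node $j$.*

**Proof** Given in Appendix C. ■

**Remark 1** *When (1) has a unique solution, this is exactly Proposition 1 of FCG. Uniqueness can fail. If two nodes hold the single examples $(0,1)$ and $(0,-1)$, then every $(w,b)=(0,b)$ with $|b|\le1$ is a solution. Proposition 1 shows that the whole sequence converges in such cases too.*

## 4. Convergence of the Distributed Nonlinear Support Vector Machine

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a positive semi-definite kernel, where $\phi$ maps into a Hilbert space $\mathcal H$ of any dimension. Transposes now denote adjoints. Node $j$ uses the discriminant $g_j(x):=\langle\phi(x),w_j\rangle+b_j$. Fix common points $\chi_1,\dots,\chi_m$, and put

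$$
Gw:=\big[\langle\phi(\chi_l),w\rangle\big]_{l=1}^m,\qquad S(w,b):=(Gw,b).
$$

The nonlinear problem of FCG (Equation 23) requires agreement only on $Sv_j$:

$$
\min_{\{v_j\}}\ \sum_{j=1}^J\Big[\frac12\|w_j\|^2+JC\sum_{n=1}^{N_j}\max\{0,1-y_{jn}g_j(x_{jn})\}\Big]\quad\text{s.t.}\quad Sv_j=Sv_i\ \ \forall\{i,j\}\in\mathcal E. \tag{9}
$$

FCG derive the next statement, their Theorem 1, by decoupling (9) with optimal multipliers and then quoting the representer theorem. Multipliers are again unnecessary, because the projection argument of Schölkopf et al. (2001) applies to the constrained problem as it stands.

**Theorem 1** *For every solution of (9), there are real coefficients $a_{jn}^*$ and $c_{jl}^*$ such that, at each node $j$,*

$$
g_j^*(x)=\sum_{n=1}^{N_j}a_{jn}^*K(x,x_{jn})+\sum_{l=1}^mc_{jl}^*K(x,\chi_l)+b_j^*. \tag{10}
$$

**Proof** Given in Appendix D. ■

Written in feature space, the nonlinear iterations are (2)-(4) with three changes. Each $x_{jn}$ becomes $\phi(x_{jn})$, the matrix $U_j$ becomes $P_j+2\eta|\mathcal B_j|S^TS$, and the sums over $\mathcal B_j$ in $f_j(t)$ and in (4) are multiplied by $S^TS$.

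**Proposition 2** *For every $\eta>0$ and every $v(0)$, the nonlinear iterates converge to a solution of (9). In particular, each local discriminant converges pointwise to the corresponding $g_j^*$. For $t\ge1$ the discriminant at node $j$ has the form (10), and its coefficients converge whenever the kernel matrix of $x_{j1},\dots,x_{jN_j},\chi_1,\dots,\chi_m$ is nonsingular.*

**Proof** Given in Appendix E. ■

**Remark 2** *Proposition 2 differs from the printed Proposition 3 of FCG in two details. First, that statement has no nonsingularity condition, but without one the coefficients are not determined by the discriminant. Second, the term containing $\tilde f_j$ and $h_j$ in their Equation 35 has the opposite sign to its counterpart in their Equation 16, which is the one followed here. With the sign printed in Equation 35, the data of Remark 1 give $b_1(t)=(-1)^{t+1}$ for $t\ge1$ under the linear kernel, $\eta=C=1$, and zero initialization.*

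## 5. Conclusions

Convergence of MoM-DSVM was derived from a single potential that contains no optimal multiplier. The potential is non-increasing because each update supplies a quadratic that touches the network cost from below. It is bounded below because the hinge loss is convex and Lipschitz. The same proof handles consensus on a finite set of points in feature space, and the kernel expansion of the limit follows from one orthogonal projection.

## Appendix A. Proof of Lemma 1

By (3), the gradients of the objectives in (2) at their maximizers $\lambda_j(t)$ stack to

$$
\mathbf 1-ZU^{-1}\big[Z^T\lambda(t)-f(t-1)\big]=\mathbf 1-Zv(t).
$$

At a maximizer, no feasible direction has a positive derivative. Thus $(\lambda-\lambda(t))^T(\mathbf 1-Zv(t))\le0$ for all $0\preceq\lambda\preceq JC\mathbf 1$, which means that $\lambda(t)$ attains the maximum in (6) at $v(t)$. Consequently, the quadratic

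$$
q(v):=\frac12\|v\|_P^2+\lambda(t)^T(\mathbf 1-Zv)
$$

satisfies $q\le F$, with equality at $v(t)$. By (3) and (5), its gradient at that point is

$$
Pv(t)-Z^T\lambda(t)=(P-U)v(t)-f(t-1)=-Q[v(t)-v(t-1)]-Ls(t).
$$

Expanding $q$ about $v(t)$ gives

$$
F^*\ge q(u)=F(v(t))+[v(t)-u]^T\big(Q[v(t)-v(t-1)]+Ls(t)\big)+\frac12\|v(t)-u\|_P^2.
$$

Since $Lu=0$, this is (7).

## Appendix B. Proof of Lemma 2

Let $\bar v$ be the orthogonal projection of $v$ onto $\ker L$. The conditions defining $\ker L$ constrain weights and biases separately, so the weights are projected on their own and $\|\bar v\|_P\le\|v\|_P$.

The hinge term in (6) is Lipschitz. Also, $\|v-\bar v\|$ is at most a constant times $\|v-\bar v\|_L=\|v\|_L$, because $L$ is positive definite on $(\ker L)^\perp$. Hence there is an $M\ge0$ with

$$
F^*\le F(\bar v)\le F(v)+M\|v\|_L\qquad\text{for all }v.
$$

For $t\ge1$, Jensen's inequality and this bound at $v=s(t)/t$ yield

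$$
R(t)\ge t\big[F(s(t)/t)-F^*\big]\ge-M\|s(t)\|_L.
$$

For $t=0$ both sides of the claim vanish.

## Appendix C. Proof of Proposition 1

Let $u$ be any optimal vector. Double (7), and apply the identity $2\langle a-c,a\rangle=\|a\|^2-\|c\|^2+\|a-c\|^2$ to both inner products, using $v(t)=s(t)-s(t-1)$ in the second. The result is

$$
\|v(t)-u\|_P^2+\|v(t)-v(t-1)\|_Q^2+\|v(t)\|_L^2\le E_u(t-1)-E_u(t). \tag{11}
$$

On the other hand, Lemma 2 gives

$$
E_u(t)\ge\|v(t)-u\|_Q^2+\big(\|s(t)\|_L-M\big)^2-M^2. \tag{12}
$$

So $E_u(t)$ is non-increasing and has a finite limit. The three terms on the left of (11) therefore tend to zero, while $\|v(t)-u\|_Q$ and $\|s(t)\|_L$ stay bounded by (12). Since $P+Q+L$ is positive definite and $Lu=0$, the sequence $v(t)$ is bounded.

*Every limit point is optimal.* By Cauchy-Schwarz, both inner products in (7) tend to zero, so $\limsup_tF(v(t))\le F^*$. As $\|v(t)\|_L\to0$, every limit point lies in $\ker L$, and by continuity its cost is at most $F^*$.

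*There is only one limit point.* Let $u$ and $u'$ be limit points. Both are optimal, so

$$
E_u(t)-E_{u'}(t)=\|v(t)-u\|_Q^2-\|v(t)-u'\|_Q^2
$$

converges. Its limit is $-\|u-u'\|_Q^2$ along a subsequence tending to $u$, and $+\|u-u'\|_Q^2$ along one tending to $u'$. Hence $\|u-u'\|_Q=0$. Also $\|u-u'\|_P=0$ because $\|v(t)-u\|_P\to0$, and $\|u-u'\|_L=0$ because both vectors lie in $\ker L$. Positive definiteness of $P+Q+L$ forces $u=u'$.

The bounded sequence $v(t)$ therefore converges to an optimal vector, that is, to $J$ copies of a solution of (1).

## Appendix D. Proof of Theorem 1

Let $\mathcal H_j$ be the span of $\phi(x_{j1}),\dots,\phi(x_{jN_j}),\phi(\chi_1),\dots,\phi(\chi_m)$. Replacing $w_j$ by its orthogonal projection onto $\mathcal H_j$ changes neither $Sv_j$ nor any $g_j(x_{jn})$. It thus preserves the constraints and the losses in (9), and it strictly reduces $\|w_j\|$ unless $w_j\in\mathcal H_j$. Every solution therefore has $w_j^*\in\mathcal H_j$, and taking the inner product with $\phi(x)$ gives (10).

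## Appendix E. Proof of Proposition 2

Both $f_j(t)$ and $(U_j-P_j)v_j(t+1)$ lie in the range of $S^T$. By (3), so does $P_jv_j(t+1)-Z_j^T\lambda_j(t+1)$. Hence $w_j(t)\in\mathcal H_j$ for $t\ge1$, which gives the form (10).

Put $\mathcal H_0:=\mathcal H_1+\dots+\mathcal H_J$. Projecting the weights onto $\mathcal H_0$ preserves feasibility in (9) and does not increase the cost. It also preserves $Sv_j(0)$, through which alone the initialization enters. We may thus replace $\mathcal H$ by the finite-dimensional space $\mathcal H_0$. Feasible points have a common bias, so (9) has a solution by the argument given for (1).

Multiply every block of $L$ and $Q$ by $S^TS$. Their quadratic forms become $\eta\sum_{\{i,j\}\in\mathcal E}\|Sv_j\mp Sv_i\|^2\ge0$, and (5) still holds. The blocks

$$
U_j=\operatorname{diag}\big(I+2\eta|\mathcal B_j|G^TG,\ 2\eta|\mathcal B_j|\big)
$$

are positive definite. The cost in (9) is $F$, and its feasible set is $\ker L$, which again constrains weights and biases separately.

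These are all the properties used in Appendices A-C to show that $v(t)$ converges to a minimizer of $F$ over $\ker L$. The iterates therefore converge to a solution of (9). Finally, if the kernel matrix at node $j$ is nonsingular, the vectors spanning $\mathcal H_j$ form a basis. The coefficients are then linear functions of $w_j(t)$, and converge with it.
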